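# Knowing now and then: when an external memory can make exact policy improvement near-optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can cope with partial observability by writing to an external memory. However, policy improvement may stop at a poor policy even when the memory can represent an optimal one. Toro Icarte et al. (2020) asked which conditions on the memory rule this out. We study their idealized learner, which takes small greedy steps using perfect q-values, on finite-horizon problems. We add occasional random actions, which the memory can recognize.

The decisive object is a *witness*: a memory without write actions that, under random play, identifies each relevant belief state at least occasionally, perhaps with exponentially small probability. We turn any witness into a polynomially larger writable memory on which policy improvement becomes near-optimal, from every initial policy, in polynomially many iterations. We prove a converse for environments whose history determines their state, when the guarantee must cover arbitrary rewards and added terminal actions. For such families, a small memory with this guarantee exists if and only if a small witness does. In particular, logarithmically many bits suffice for all automaton-tracking tasks on uniform inputs. Our results count iterations with perfect q-values. They are not sample complexity bounds.

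## 1 Introduction

A Reinforcement Learning (RL) agent with an external memory must learn two things at once: what to write, and how to act on what it reads. Each is useful only once the other is in place. Toro Icarte et al. (2020) showed that this circularity can defeat policy improvement even with perfect q-values. On a two-step task, it converges to a suboptimal policy with a binary memory of any size. In their Section 5.2, they asked what a memory must satisfy for convergence to a global optimum to be guaranteed.

One known answer is to make the memory an approximate sufficient statistic of the history, whatever the agent does. In that case the designer has already decided what to remember. The interesting case is a single memory serving many environments, so that the agent has to discover what to store.

In this paper, we show that a much weaker property is enough. Run a memory without write actions under random play. We ask only that each relevant belief state be close to the posterior given *some* memory state and observation. The memory may be uninformative in all but an exponentially small fraction of episodes, and nobody needs to know which memory state stands for which belief. We call such a memory a *witness*. We prove three results.

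- **Witnesses are sufficient** (Theorem 5.1). A witness with $N$ states yields a writable memory with $N\cdot\mathrm{poly}$ states. On it, policy improvement approaches the best history-based policy from any initialization, in polynomially many iterations. This holds for arbitrary POMDPs, with an error term that measures the quality of the witness.
- **Witnesses are necessary** (Theorem 5.2). Suppose the history determines the state. If a memory lets policy improvement solve certain betting tasks from the uniform policy, then that same memory, driven by random writes, gives a witness.
- **The two conditions are equivalent** up to polynomial factors, in the setting of the second result (Theorem 5.3).

All three concern finite horizons and perfect q-values. The positive result also uses exploratory steps that the memory can recognize.

## 2 Preliminaries

We consider POMDPs with horizon $H\ge2$, finite sets $S,O,A$ of states, observations and actions, initial distribution $\mu$, transitions $P(s'|s,a)$, and observation probabilities $\omega(o|s)$. Each state belongs to one step $t\in\{1,\dots,H\}$. Rewards are nonnegative, have means $r(s,a)$, and sum to at most 1 along any path from any state.

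The history at step $t$ is $h_t=(o_1,a_1,\dots,o_t)$. Its *belief state* $b(h_t)$ is the conditional law of $s_t$. We write $J$ for expected return and $J^*$ for its maximum over history-based policies. *Random play* selects actions independently and uniformly. A POMDP is *decodable* if the history determines the state. Any POMDP can be written in this form by taking its reachable belief states as its states.

Following Toro Icarte et al. (2020), an *external memory* has states $M$, write actions $W$, an initial distribution, and a writing distribution $\Gamma$. The agent observes $x=\langle o,m\rangle$ and draws $\bar a=\langle a,w\rangle$ from a memoryless policy $\pi(\bar a|x)$.

We add exploration at rate $\xi$. Independently with probability $\xi$, a step is *exploratory*, and $a$ is replaced by a uniformly random action. The next memory state is drawn from $\Gamma(m'|m,w,e,o,a,r,o')$, where $a$ is the executed action and the bit $e$ says whether the step was exploratory. This bit is the agent's own coin and reveals nothing about the environment. The return $J(\pi)$ includes the cost of exploring.

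Let $d_\pi(s,x)$ be the probability that an episode visits $s$ together with $x$. Let $Q_\pi(s,x,\bar a)$ be the expected remaining return after selecting $\bar a$ there. Define

$$G_\pi(x,\bar a)=\sum_s d_\pi(s,x)\,Q_\pi(s,x,\bar a),\qquad q_\pi(x,\bar a)=\frac{G_\pi(x,\bar a)}{\sum_s d_\pi(s,x)}.$$

By *policy improvement* we mean the algorithm of Jaakkola et al. (1995) with perfect q-values:

$$\pi_{n+1}=(1-\delta)\pi_n+\delta g_n,\qquad g_n(x)\in\arg\max_{\bar a}G_{\pi_n}(x,\bar a).$$

Here $g_n$ is deterministic and all observations are updated simultaneously. At an unvisited observation, every action is greedy.

## 3 Related Work

Write actions go back to Littman (1993) and Peshkin et al. (1999). For learned memory updates, recent analyses of local methods give convergence to stationary points (Kar et al., 2026) or local optima (van Zuijlen & Antunes, 2025). Baumgartner et al. (2026) document how strongly the outcome depends on initialization. Global bounds are known when the update is fixed and the memory is nearly sufficient on typical histories (Subramanian et al., 2022; Kara & Yüksel, 2023; Cayci et al., 2024). Bounds for recurrent networks deteriorate with long-term dependencies (Cayci & Eryilmaz, 2024). Model-based methods instead learn an automaton and plan in it (Ronca & De Giacomo, 2021). We know of no earlier necessary and sufficient condition of the kind given here.

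Our construction uses several existing ideas. Backups on a finite set of beliefs, and their error analysis, come from point-based value iteration (Pineau et al., 2003; Hsu et al., 2007). Optimizing backwards against fixed distributions is the method of Bagnell et al. (2003). Hansen (1998) and Poupart & Boutilier (2003) improve controllers by using the model to add backed-up nodes. In our case the learner and the memory are both fixed, and policy improvement performs the backups as a side effect.

We also use the improvement inequality of Kakade & Langford (2002), and random weights in the spirit of the isolation lemma (Mulmuley et al., 1987). Designing an architecture so that a fixed learning rule carries out a stronger algorithm has a precedent in Abbe & Sandon (2020).

## 4 Witnesses and Anchored Memories

The following problem illustrates the definitions.

**Example 4.1 (hidden parity).** The agent sees a stream of fair bits. At step $H$ it must report the parity of an unknown subset of the first $H-1$ bits.

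Consider a memory that records whether the earlier bits are all zero, or contain a single one and where. After a second one, it gives up. Late in the episode it has almost always given up. Yet, for every subset and every step, each attainable value of the running parity is implied by some state of this memory.

**Definition 4.1 (passive memories and anchors).** A *passive memory* has a finite state set $Z$, an initial distribution, and updates $z_{t+1}\sim K(\cdot|z_t,o_t,a_t,o_{t+1})$. For a POMDP and $p>0$, a triple $(t,z,o)$ is a *$p$-anchor* if the event $\{z_t=z,\ o_t=o\}$ has probability at least $p$ under random play. Its belief $b_{t,z,o}$ is the law of $s_t$ given that event.

**Definition 4.2 (witnesses).** Let

$$D_p(h_t)=\min\big\{\mathrm{TV}\big(b(h_t),\,b_{t,z,o}\big):(t,z,o)\text{ is a }p\text{-anchor}\big\},$$

where TV is total variation distance and an empty minimum is 1. The passive memory is a *$(p,\Delta)$-witness* if $\mathbb E_\psi D_p(h_t)\le\Delta$ for every history-based policy $\psi$ and every step $t$.

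The nearest anchor need not be the memory state that $h_t$ itself produces. This is what separates a witness from a sufficient statistic. The memory above is a $(2^{-H},0)$-witness for every hidden parity task.

### 4.1 Anchored Memory Modules

We now turn a passive memory with $N$ states into a writable one. Let $Y=Z\times O\times A$. The new memory consists of $B$ *banks*, and the agent picks one on its first step. Inside a bank it may write any element of $Y$. In a small fraction of episodes, the memory ignores the agent for a while and then enters a bank with a truthful record.

**Definition 4.3 (anchored memories).** Fix parameters $B,\kappa,\theta$, and put $\theta_t=\theta^{H+1-t}$. For all $j\le B$, $1\le i<t\le H$, $o\in O$ and $a\in A$, draw $\ell_{j,t,i}(o,a)$ independently and uniformly from $[1/4,3/4]$. These numbers are drawn once, before learning. The write actions are $W=\{1,\dots,B\}\times Y$, and the states are as follows.

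- **Start.** From `start`, writing $(j,y)$ leads to the bank state $(j,2,y)$.
- **Banks.** There is a state $(j,t,y)$ for each $j\le B$, $2\le t\le H$ and $y\in Y$. For $t<H$, writing $(j',y')$ leads to $(j,t+1,y')$. The component $j'$ is ignored.
- **Feeders.** Each pair $(j,t)$ with $t\ge2$ has two feeders. A feeder counts the steps $i=1,\dots,t-1$ and ignores writes. It falls into an absorbing state `dead` on any step that is not exploratory.
  - The *witness feeder* runs the passive memory. On step $t-1$ it moves to $(j,t,(z_{t-1},o_{t-1},a_{t-1}))$.
  - The *noise feeder* survives step $i$ with probability $\ell_{j,t,i}(o_i,a_i)$ and otherwise falls into `dead`. On surviving step $t-1$ it moves to $(j,t,y)$, with $y$ uniform.

An episode begins in the witness feeder of $(j,t)$ with probability $\theta_t/B$, and in its noise feeder with probability $\kappa|Y|\theta_t/B$. All remaining probability is on `start`.

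This memory has at most $2+BH|Y|+BH^2(N+1)$ states. Its definition does not use the transitions, observation probabilities or rewards of the environment.

## 5 Learning Policies with a Witness

### 5.1 How to Turn a Witness into a Guarantee

**Theorem 5.1.** Fix $O,A,H$, a passive memory with $N$ states, an integer $L$, and $\varepsilon,p,\delta,\xi\in(0,1)$. There are parameters $\kappa,\theta$ and

$$T=O\!\left(\frac{H^4}{\delta}\log\frac{H|Y|}{\varepsilon p\xi}\right),\qquad B=\mathrm{poly}(T,L,|O|,|A|)$$

such that, with probability at least $0.99$, the anchored memory has the following property. For every POMDP with at most $L$ states, every initial policy, every way of breaking ties, every history-based policy $\psi$, and every $n\ge2T$,

$$J(\pi_n)\ \ge\ J(\psi)-2\sum_{t<H}\mathbb E_\psi D_p(h_t)-H\xi-H^2\delta-\varepsilon .$$

In particular, a $(p,\Delta)$-witness gives $J(\pi_n)\ge J^*-2H\Delta-H\xi-H^2\delta-\varepsilon$.

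The size and the number of iterations depend on $p$ only through $\log(1/p)$. The proof is in Appendix A. It has to overcome three obstacles.

First, the agent's own writes overwhelm the truthful records, so a memory state loses its meaning once it is used. However, each greedy policy names at most $|O|$ banks at the start. Hence at any time some bank has been neglected for $T$ iterations, and almost all of its visits come from its feeders.

Second, episodes fed in at one step go on to write to later steps. The weights $\theta_t$ make this interference negligible. Policy improvement in a neglected bank then performs point-based backups at the anchors.

Third, all steps are updated at once. A later state could alternate between two plans that are equally good for its own anchor, and so keep spoiling the earlier states that rely on it. The noise feeder prevents this. It ensures that two choices are nearly tied only if they are nearly equivalent for *every* history.

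As a result, after $T$ iterations a good bank is always one write action away, and the ordinary improvement step moves toward it or toward something better.

### 5.2 How to Turn a Guarantee into a Witness

A memory built for one known task can simply encode its solution. A converse must therefore concern a range of tasks. We call a POMDP without rewards a *dynamics*. A *task* over it adds three terminal actions and arbitrary rewards, normalized as in Section 2. A terminal action leads to a reward-free absorbing state (one copy per step) with a new observation.

**Example 5.1 (a betting task).** Fix a state $s^*$ and $\eta\in(0,1)$. Ordinary actions pay nothing. In state $s$, the terminal actions pay

$$\texttt{quit}:\ 1-\tfrac\eta2,\qquad \texttt{bet}:\ \tfrac12+\tfrac12\mathbb 1[s=s^*],\qquad \texttt{hedge}:\ \tfrac12-\tfrac12\mathbb 1[s=s^*].$$

Betting beats quitting only when the agent is nearly sure that it is in $s^*$.

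**Theorem 5.2.** Fix any external memory with state set $M$, parameters $\delta\in(0,1)$ and $\xi\in[0,1)$, an integer $T\ge1$, and an order for breaking ties between write actions. There is a passive memory with $|M|T$ states that has the following property.

Let $s^*$ be a state of a decodable dynamics that some policy visits with probability at least $\alpha$. Suppose that on the betting task for $(s^*,\eta)$, policy improvement from the uniform policy reaches $J(\pi_n)>J^*-\alpha\eta/2$ for some $n\le T$. Then, for some $p>0$, there is a $p$-anchor whose belief gives $s^*$ probability at least $1-\eta$.

The passive memory is the given memory with its writes replaced by random ones. Thus the agent can learn to recognize $s^*$ only if its memory already does so by accident. The proof is in Appendix B.

### 5.3 Summary: A Characterization

Let $\mathcal F_1,\mathcal F_2,\dots$ be sets of decodable dynamics. Assume that the members of $\mathcal F_k$ share $O,A,H$, that $|S|,|O|,|A|,H\le\mathrm{poly}(k)$, and that their nonzero probabilities are at least $2^{-\mathrm{poly}(k)}$.

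Below, poly means a polynomial in $k$ and $1/\varepsilon$. A memory is *small* if it has poly many states and write actions, and its nonzero probabilities are at least $2^{-\mathrm{poly}}$. The parameters $\delta,\xi\in[1/\mathrm{poly},1/2]$ may be chosen together with the memory.

**Theorem 5.3.** The following statements, each quantified over all $k$ and $\varepsilon\in(0,1)$, are equivalent.

1. Some small passive memory is a $(2^{-\mathrm{poly}},\varepsilon)$-witness for every member of $\mathcal F_k$.
2. Some small external memory gives $J(\pi_n)\ge J^*-\varepsilon$ for **all** $n\ge\mathrm{poly}$, on every task over $\mathcal F_k$, from **every** initial policy and with any tie-breaking.
3. Some small external memory gives $J(\pi_n)\ge J^*-\varepsilon$ for **some** $n\le\mathrm{poly}$, on every task over $\mathcal F_k$, from the **uniform** policy with a fixed tie-breaking order.

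Statement 1 mentions no rewards, write actions or learning rule. The proof is in Appendix B.

## 6 Consequences

We give three applications, all in the model of Section 2. Their proofs are in Appendix C.

In an *automaton-tracking task*, observations are independent and uniform. They are read by an unknown deterministic automaton with $u$ states, whose transitions may depend on the step. Rewards depend arbitrarily on the step, the automaton state, the observation and the action.

**Corollary 6.1.** There is one external memory with $O(\log(uH|O||A|/\varepsilon))$ bits on which policy improvement, with suitable $\delta$ and $\xi$, solves every automaton-tracking task to within $\varepsilon$. It does so from every initial policy, in $\mathrm{poly}(u,H,|O|,|A|,1/\varepsilon)$ iterations. In contrast, a memory that is a fixed, possibly random, function of the observations needs at least $H-4$ bits merely to represent $1/4$-optimal policies for all hidden parity tasks.

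The next result does not require decodability.

**Corollary 6.2.** In an arbitrary POMDP, suppose that the beliefs visited by a policy $\psi$ at each step can be divided into $C$ sets of TV-diameter at most $\eta\in(0,1)$. From $N$ independent episodes of $\psi$ one can build a passive memory with $N+1$ states such that, for $p=\eta/(N|O|^H|A|^{2H})$ and every $t$, the quantity $\mathbb E_\psi D_p(h_t)$ is at most $2\eta+C/N$ on average over the sample.

Finally, a *lock* has one observation, two actions, and a secret code in $\{0,1\}^{H-1}$. Its state records the step and whether the actions so far match the code.

**Corollary 6.3.** Fix an external memory with state set $M$, and $\delta$, $\xi$ and a tie-breaking order as in Theorem 5.2. Suppose that on every task over every lock, policy improvement from the uniform policy exceeds $J^*-1/6$ within $T\ge1$ iterations. Then $|M|\,T\ge2^{H-1}$.

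Locks and hidden parities both have a constant number of belief states per step. Binary memories with $O(\log H)$ bits are sufficiently expressive for both. Only the parities have a small witness.

## 7 Concluding Remarks

For decodable families, we characterized when a small external memory can lead exact policy improvement to near-optimal behaviour in polynomially many iterations. Some small passive memory must identify each relevant state now and then. The sufficient direction holds for general POMDPs.

The anchored memory settles a question about the idealized learner and is not a practical design. It relies on exact q-values at exponentially rare observations. Some such idealization appears unavoidable: Corollary 6.1 covers parities with noisy rewards, so a polynomial-time version based on sampled episodes would learn parity with noise. We leave open whether ordinary on-policy sampling suffices when $p$ is inverse polynomial, and what the exact condition is for POMDPs that are not decodable.

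## A Convergence with Anchored Memories

We show that many banks have a stable reference policy, that this policy is good, and that a neglected bank approaches it. We then prove Theorem 5.1.

### A.1 Parameters and Notation

Set, in this order,

$$\kappa=\frac{\varepsilon p}{8H|Y|},\quad \zeta=\frac1{8H^2|Y|^5},\quad \lambda=\kappa\Big(\frac{\zeta}{|Y|}\Big)^H,\quad \Lambda=\frac{10|Y|}{\lambda},\quad \sigma=\frac{\varepsilon}{4\Lambda^H},\quad \theta=\frac{\sigma\xi^H}{12},$$

$$T_0=\Big\lceil\frac H\delta\ln\frac1\theta\Big\rceil,\quad T=HT_0,\quad \mathcal N=\Big\lceil\frac{24H(L+|O|)}{\sigma}\Big\rceil^{4HL^2|O||A|},\quad B=8\big\lceil|O|T+\ln(100\mathcal N)\big\rceil .$$

These have the sizes stated in the theorem, and $(1-\delta)^{T_0}\le\theta^H\le\sigma$. The total initial probability $\rho$ of the feeders satisfies $\rho\le2\sum_t\theta_t\le4\theta\le\varepsilon/4$.

For $\tau=(o_1,a_1,\dots,o_{t-1},a_{t-1})$, let $\mu_\tau(s)$ be the probability of $\tau$ and $s_t=s$ under random play. The empty sequence gives $\mu$. For a function $f$ on the states of step $t$, define the seminorm

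$$\|f\|_t=\sum_\tau|\langle\mu_\tau,f\rangle|\ \le\ \|f\|_\infty .$$

Fix a bank $j$, and omit it from the notation. Let $F_{t,y}(s)$ be the probability, under random play, that $(z_{t-1},o_{t-1},a_{t-1})=y$ and $s_t=s$. Put

$$c_{t,y}=F_{t,y}+\kappa\sum_\tau\ell_t(\tau)\mu_\tau,\qquad \ell_t(\tau)=\prod_{i<t}\ell_{j,t,i}(o_i,a_i).$$

A feeder survives only on exploratory steps. Therefore, *whatever the policy*, the two feeders of $(j,t)$ deliver the measure $(\theta_t\xi^{t-1}/B)\,c_{t,y}$ over hidden states to the memory state $(j,t,y)$.

Given $\tau$, the state $z_{t-1}$ is independent of $s_t$. So $c_{t,y}$ is a combination of the $\mu_\tau$ with coefficients in $[0,2]$ that do not depend on the POMDP. In particular,

$$|\langle c_{t,y},f\rangle|\le2\|f\|_t. \tag{1}$$

Within a bank we identify an action with a pair $\bar a=(a,y')$. Let $\chi(a'|a)=(1-\xi)\mathbb 1[a'=a]+\xi/|A|$. For a family $v=(v_y)_{y\in Y}$ of functions on the states of step $t+1$, define

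$$(\Phi_{o,\bar a}v)(s)=\omega(o|s)\sum_{a'}\chi(a'|a)\Big[r(s,a')+\sum_{s'}P(s'|s,a')\,v_{y'}(s')\Big].$$

Let $v^\pi_{t,y}(s)$ be the expected remaining return from hidden state $s$ and memory state $(j,t,y)$, before the observation is drawn. Then $v^\pi_{H+1}=0$ and

$$v^\pi_{t,y}=\sum_{o,\bar a}\pi\big(\bar a\,|\,o,(j,t,y)\big)\,\Phi_{o,\bar a}v^\pi_{t+1}.$$

The functions $v^\pi_{t,y}$ and $\Phi_{o,\bar a}v^\pi_{t+1}$ take values in $[0,1]$. For any two families $v,v'$,

$$\langle\mu_\tau,\Phi_{o,\bar a}v-\Phi_{o,\bar a}v'\rangle=|A|\sum_{a'}\chi(a'|a)\langle\mu_{\tau oa'},v_{y'}-v'_{y'}\rangle.$$

Summing absolute values over $\tau$ gives

$$\|\Phi_{o,\bar a}v-\Phi_{o,\bar a}v'\|_t\le|A|\max_y\|v_y-v'_y\|_{t+1}. \tag{2}$$

Transitions into bank states do not look at the new observation. Hence, if $\nu(s)$ is the probability that $s_t=s$ and $m_t=(j,t,y)$, then

$$G_\pi\big(\langle o,(j,t,y)\rangle,\bar a\big)=\langle\nu,\Phi_{o,\bar a}v^\pi_{t+1}\rangle. \tag{3}$$

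The same formula holds at `start` for actions that name bank $j$, with $t=1$ and $\nu=(1-\rho)\mu$.

### A.2 Stable Banks

**Definition A.1 (reference policies).** Let $\pi^\circ$ be a deterministic policy on a bank, with values $v^\circ$. Given $t,y,o$, let $\bar a^\circ$ be its action, and put $f_{o,\bar a}=\Phi_{o,\bar a^\circ}v^\circ_{t+1}-\Phi_{o,\bar a}v^\circ_{t+1}$. We call $\pi^\circ$ a *reference policy* if, for all $t,y,o,\bar a$,

$$\langle c_{t,y},f_{o,\bar a}\rangle\ \ge\ \lambda\|f_{o,\bar a}\|_t-\sigma. \tag{4}$$

A bank is *stable* for a POMDP if it has a reference policy.

**Lemma A.1.** With probability at least $0.99$, every POMDP with at most $L$ states has at least $B/4$ stable banks.

*Proof.* We begin with an elementary fact. Let $X$ be multilinear in $d$ independent variables, each uniform on $[1/4,3/4]$. Let $C$ be the coefficient of their product. Then

$$\Pr\big(|X|<\zeta^d|C|\big)\le4d\zeta.$$

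Indeed, write $X=\ell X_1+X_0$, where $\ell$ is the last variable. Given the other variables, $|X|<\zeta|X_1|$ has probability at most $4\zeta$. Now apply induction to $X_1$.

*One POMDP and one bank.* Define $\pi^\circ$ backwards in $t$, choosing $\bar a^\circ$ to maximize $\langle c_{t,y},\Phi_{o,\bar a}v^\circ_{t+1}\rangle$. Then $v^\circ_{t+1}$ depends only on the numbers $\ell_{j,t',i}$ with $t'>t$. Condition on these.

Fix $y,o$ and two actions $\bar a,\bar a'$, and let $f=\Phi_{o,\bar a'}v^\circ_{t+1}-\Phi_{o,\bar a}v^\circ_{t+1}$. Some $\tau$ has $|\langle\mu_\tau,f\rangle|\ge\|f\|_t/|Y|^H$. Condition also on every remaining variable except the $t-1$ factors of $\ell_t(\tau)$. In those factors, $\langle c_{t,y},f\rangle$ is multilinear. The coefficient of their product is $\kappa\langle\mu_\tau,f\rangle$, because no other sequence uses all of them. Hence

$$\Pr\big(|\langle c_{t,y},f\rangle|<\lambda\|f\|_t\big)\le4H\zeta.$$

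There are at most $H|Y|^5$ tuples $(t,y,o,\bar a,\bar a')$. So with probability at least $1/2$, none of these events occurs. Since $\bar a^\circ$ is a maximizer, (4) then holds even without the term $-\sigma$.

*All POMDPs.* Pad each step to $L$ states with unreachable copies of existing states. Condition (4) depends only on $\mu,P,\omega,r$, which comprise at most $4HL^2|O||A|$ numbers in $[0,1]$. Let $\vartheta=\sigma/(24H)$. Divide the parameter cube into at most $\mathcal N$ cells of side at most $\vartheta/(L+|O|)$, and choose one POMDP from each cell that contains one.

Banks use independent random numbers. By Hoeffding's inequality, a chosen POMDP has fewer than $B/4$ banks satisfying (4) without slack with probability at most $e^{-B/8}\le1/(100\mathcal N)$. So with probability at least $0.99$, this happens to no chosen POMDP.

Now keep $\pi^\circ$ fixed and move to another POMDP in the same cell. Each distribution changes by at most $\vartheta$ in $\ell_1$, and each mean reward by at most $\vartheta$. The vectors $\mu_\tau$ of a given step therefore change by at most $2H\vartheta$ in total $\ell_1$ norm, and each $f_{o,\bar a}$ by at most $6H\vartheta$ in sup norm. Thus $\langle c_{t,y},f_{o,\bar a}\rangle$ changes by at most $16H\vartheta$, and $\|f_{o,\bar a}\|_t$ by at most $8H\vartheta$. The slack $\sigma=24H\vartheta$ covers both. ∎

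For a policy $\pi$, define the best value obtainable by entering bank $j$:

$$\mathrm{val}_j(\pi)=\sum_o\max_{\bar a}\langle\mu,\Phi_{o,\bar a}v^\pi_2\rangle.$$

**Lemma A.2.** If $\pi^\circ$ is a reference policy for bank $j$, then for every history-based policy $\psi$,

$$\mathrm{val}_j(\pi^\circ)\ge J(\psi)-2\sum_{t<H}\mathbb E_\psi D_p(h_t)-H\xi-\varepsilon/4.$$

*Proof.* For a distribution $\beta$ on the states of step $t$, define

$$V_t(\beta)=\max_y\langle\beta,v^\circ_{t,y}\rangle,\qquad \bar V_t(\beta)=\sum_o\max_{\bar a}\langle\beta,\Phi_{o,\bar a}v^\circ_{t+1}\rangle.$$

The second is the maximum of $\langle\beta,w\rangle$ over vectors $w=\sum_o\Phi_{o,\bar a(o)}v^\circ_{t+1}$, whose entries lie in $[0,1]$. Both functions are therefore 1-Lipschitz in TV.

Let $\beta_t$ be the law of $s_t$ given $(h_{t-1},a_{t-1})$, with $\beta_1=\mu$. For each $o$, we may select the action that $\psi$ selects, together with the best $y'$ for the resulting $\beta_{t+1}$. That action is executed with probability at least $1-\xi$. So

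$$\bar V_t(\beta_t)\ge\mathbb E_\psi\big[r_t+V_{t+1}(\beta_{t+1})\,\big|\,h_{t-1},a_{t-1}\big]-\xi. \tag{5}$$

Next, we claim that for $2\le t\le H$,

$$V_t(\beta_t)\ge\bar V_t(\beta_t)-2D_p(h_{t-1})-\frac{\varepsilon}{4H}. \tag{6}$$

If step $t-1$ has no anchor, this is trivial. Otherwise, let $(t-1,z,o)$ be the anchor nearest to $b(h_{t-1})$, and let $y=(z,o,a_{t-1})$. The measure $F_{t,y}$ has mass at least $p/|A|$. Its normalization $\beta'$ is the image of $b_{t-1,z,o}$ under action $a_{t-1}$, so $\mathrm{TV}(\beta',\beta_t)\le D_p(h_{t-1})$.

Summing (4) over observations gives $\langle c_{t,y},w-v^\circ_{t,y}\rangle\le|O|\sigma\le\kappa$ for every $w$ as above. The noise term of $c_{t,y}$ has mass at most $\kappa$, so $\langle F_{t,y},w-v^\circ_{t,y}\rangle\le2\kappa$. Therefore

$$\bar V_t(\beta')-V_t(\beta')\le\frac{2\kappa|A|}{p}\le\frac{\varepsilon}{4H}.$$

The two Lipschitz bounds now give (6).

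Finally, $\mathrm{val}_j(\pi^\circ)=\bar V_1(\mu)$ and $V_{H+1}=0$. Applying (5) and (6) alternately and taking expectations proves the lemma. ∎

### A.3 Neglected Banks

**Lemma A.3.** Suppose at least $B/4$ banks are stable. For every run of policy improvement and every $n\ge T$, some stable bank $j$, with reference policy $\pi^\circ$, satisfies $\mathrm{val}_j(\pi_n)\ge\mathrm{val}_j(\pi^\circ)-\varepsilon/4$.

*Proof.* At the observations $\langle o,\texttt{start}\rangle$, the policies $g_{n-T},\dots,g_{n-1}$ name at most $|O|T\le B/8$ banks. So at least $B/8$ stable banks are never named. Under $\pi_{n-T}$, one of these, say $j$, is entered from `start` with probability at most $8/B$. This probability shrinks by a factor $1-\delta$ per iteration. It is therefore at most $8\theta^H/B$ at all iterations $i$ with $n-T+T_0\le i\le n$.

Consider such an iteration and a state $(j,t,y)$. Visits that do not come from the feeders of $(j,t)$ come from `start`, or from feeders $(j,t')$ with $t'<t$. Since $\theta^H\le\theta\theta_t$, their total probability is at most

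$$\frac{8\theta^H}B+\sum_{t'<t}\frac{2\theta_{t'}}B\le\frac{12\,\theta\,\theta_t}{B}\le\sigma\,\frac{\theta_t\xi^{t-1}}B.$$

Write $v^i=v^{\pi_i}$. By (3), the greedy action $\bar a$ at $\langle o,(j,t,y)\rangle$ maximizes $\langle c_{t,y}+\nu',\Phi_{o,\bar a}v^i_{t+1}\rangle$ for some measure $\nu'$ of mass at most $\sigma$. This remains true if the observation is unvisited, since all these quantities are then zero. Consequently,

$$\langle c_{t,y},\,\Phi_{o,\bar a^\circ}v^i_{t+1}-\Phi_{o,\bar a}v^i_{t+1}\rangle\le\sigma. \tag{7}$$

Let $n_t=n-(t-2)T_0$ and $E_t=\sigma\Lambda^{H+1-t}$. Note that $n_{H+1}=n-T+T_0$. We prove by downward induction on $t=H+1,\dots,2$ that

$$\max_y\|v^i_{t,y}-v^\circ_{t,y}\|_t\le E_t\qquad\text{for }n_t\le i\le n. \tag{8}$$

*Base case.* For $t=H+1$, both value functions are zero.

*Inductive step.* Fix $y$. Let $\bar a$ be greedy at $\langle o,(j,t,y)\rangle$ in some iteration between $n_{t+1}$ and $n$. By (7), (1), (2) and the inductive hypothesis, $\langle c_{t,y},f_{o,\bar a}\rangle\le\sigma+4|A|E_{t+1}$. Then (4) gives

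$$\|f_{o,\bar a}\|_t\le\frac{2\sigma+4|A|E_{t+1}}\lambda. \tag{9}$$

Condition (9) involves only the reference policy, so it does not depend on the iteration. For $n_t\le i\le n$, the last $T_0$ greedy actions all satisfy it. Thus $\pi_i$ gives probability at most $(1-\delta)^{T_0}\le\sigma$ to actions that violate it, and those actions still have $\|f_{o,\bar a}\|_t\le1$. Now

$$v^i_{t,y}-v^\circ_{t,y}=\sum_{o,\bar a}\pi_i\big(\bar a\,|\,o,(j,t,y)\big)\Big[\big(\Phi_{o,\bar a}v^i_{t+1}-\Phi_{o,\bar a}v^\circ_{t+1}\big)-f_{o,\bar a}\Big].$$

By (2) and (9), its seminorm is at most

$$|O|\Big(|A|E_{t+1}+\frac{2\sigma+4|A|E_{t+1}}\lambda+\sigma\Big)\le\frac{5|Y|}\lambda(E_{t+1}+\sigma)\le\Lambda E_{t+1}=E_t.$$

This proves (8). Take $t=2$, for which $n_2=n$. By (2) at step 1, $\mathrm{val}_j(\pi_n)$ and $\mathrm{val}_j(\pi^\circ)$ differ by at most $|O||A|E_2\le\sigma\Lambda^H=\varepsilon/4$. ∎

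### A.4 Proof of Theorem 5.1

Assume the event of Lemma A.1. Define

$$\mathrm{gap}_n=\sum_x\Big[\max_{\bar a}G_{\pi_n}(x,\bar a)-\sum_{\bar a}\pi_n(\bar a|x)G_{\pi_n}(x,\bar a)\Big].$$

The pair $(s_t,x_t)$ is a Markov state, so the performance difference identity gives

$$J(\pi_{n+1})-J(\pi_n)=\delta\sum_t\mathbb E_{\pi_{n+1}}\Big[Q_{\pi_n}(s_t,x_t,g_n(x_t))-\sum_{\bar a}\pi_n(\bar a|x_t)Q_{\pi_n}(s_t,x_t,\bar a)\Big].$$

The bracket lies in $[-1,1]$. The laws of $(s_t,x_t)$ under $\pi_{n+1}$ and $\pi_n$ are within $(t-1)\delta$ in TV. Replacing the first law by the second yields

$$J(\pi_{n+1})\ge J(\pi_n)+\delta\,\mathrm{gap}_n-\delta^2H^2. \tag{10}$$

Let $n\ge T$, and take the bank $j$ of Lemma A.3. Every term of $\mathrm{gap}_n$ is nonnegative, so we may keep only the terms at `start`. Their maxima sum to at least $(1-\rho)\mathrm{val}_j(\pi_n)$. Their subtracted parts sum to the contribution to $J(\pi_n)$ of the episodes that begin at `start`, which is at most $J(\pi_n)$. With Lemmas A.2 and A.3 and $\rho\le\varepsilon/4$, we get

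$$\mathrm{gap}_n\ge J^\dagger-J(\pi_n),\qquad\text{where } J^\dagger=J(\psi)-2\sum_{t<H}\mathbb E_\psi D_p(h_t)-H\xi-\tfrac34\varepsilon.$$

By (10), for all $n\ge T$,

$$J^\dagger-J(\pi_{n+1})\le(1-\delta)\big(J^\dagger-J(\pi_n)\big)+\delta^2H^2.$$

Hence $J^\dagger-J(\pi_n)\le(1-\delta)^{n-T}+\delta H^2$. For $n\ge2T$, the first term is at most $\varepsilon/4$. ∎

## B Necessity of Witnesses

### B.1 Proof of Theorem 5.2

Let $w_0$ be the write action preferred by the tie-breaking order. Define a policy that ignores its observation:

$$\bar\pi_n=(1-\delta)^n\cdot\text{uniform}+\big(1-(1-\delta)^n\big)\cdot\langle\texttt{quit},w_0\rangle.$$

Under $\bar\pi_n$, the triple $(a,w,e)$ of executed action, write action and exploration bit is drawn independently at each step. Given that $a$ is ordinary, it is uniform over the ordinary actions and independent of $(w,e)$. Let $\varrho_n$ be the conditional law of $(w,e)$.

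The passive memory has states $(n,m)$ with $0\le n<T$. It draws $n$ uniformly and initializes $m$ as the external memory does. At each step it draws $(w,e)\sim\varrho_n$ and updates $m$ by $\Gamma$ with reward 0. This construction does not depend on the dynamics.

Now fix the betting task. Call $x$ *live* if it has an ordinary observation and is visited with positive probability. The live set is the same for all policies with full support, which include every $\pi_n$ and $\bar\pi_n$. Let $P_n(s^*|x)$ be the share of the expected visits to $x$, under $\bar\pi_n$, that occur in $s^*$.

Under $\bar\pi_n$ the memory does not affect actions, so q-values do not depend on the write action. At a live $x$, the expected returns from executing each action are as follows.

- `quit` gives $1-\eta/2$.
- `bet` gives $(1+P_n(s^*|x))/2$.
- `hedge` gives at most $1/2$.
- An ordinary action gives strictly less than $1-\eta/2$. Later bets and hedges are equally likely, so together they average $1/2$ in every state. The return is thus a mixture of $0$, $1/2$ and $1-\eta/2$, with positive total weight on the first two.

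Exploration multiplies these values by $1-\xi$ and adds a common constant, so it preserves their order.

Suppose that $P_n(s^*|x)<1-\eta$ for every $n<T$ and every live $x$. Then the greedy action is always $\langle\texttt{quit},w_0\rangle$. By induction, $\pi_n=\bar\pi_n$ on live observations for all $n\le T$, and so $J(\pi_n)\le1-\eta/2$.

On the other hand, let $t$ be the step of $s^*$. By decodability, a history-based policy can head for $s^*$, and at step $t$ bet if it is there and quit otherwise. So $J^*\ge1-\eta/2+\alpha\eta/2$. This contradicts the hypothesis of the theorem.

Therefore $P_n(s^*|x)\ge1-\eta$ for some $n<T$ and some live $x=\langle o,m\rangle$. Since $s^*$ occurs only at step $t$, discarding the visits at other steps gives

$$\Pr\nolimits_{\bar\pi_n}(s_t=s^*\mid x_t=x)\ge1-\eta.$$

The event $x_t=x$ implies that the first $t-1$ actions were ordinary. Conditioned on those actions being ordinary, the process is exactly random play with the passive memory in component $n$. So $(t,(n,m),o)$ is the required anchor. ∎

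### B.2 Proof of Theorem 5.3

*1 implies 2.* Take a small $(p,\varepsilon/(8H))$-witness, and add a state that is entered after a terminal action. In a task, random play avoids terminal actions with probability at least $4^{-H}$, and conditioning on this leaves the old anchors' beliefs unchanged. From step 2 on, the absorbing state is identified exactly, with probability at least $3/(|A|+3)$. So all of these are $p'$-anchors for $p'=4^{-H}p/|A|$.

Let $\psi$ be a deterministic optimal policy for the task. Replacing its terminal actions by an ordinary action gives a policy for the dynamics. Every unterminated history is at least as likely under that policy as under $\psi$. Hence $\mathbb E_\psi D_{p'}(h_t)\le\varepsilon/(8H)$. Apply Theorem 5.1 with $\xi=\varepsilon/(4H)$, $\delta=\varepsilon/(4H^2)$ and accuracy $\varepsilon/4$. The resulting memory is small by the parameter choices of Appendix A.1.

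*2 implies 3.* This is immediate.

*3 implies 1.* Let $L$ bound the number of states in $\mathcal F_k$, and put $\alpha=\eta=\varepsilon/(2L)$. Apply statement 3 with accuracy $\alpha\eta/4$, and then Theorem 5.2. The resulting passive memory is small, because $T$ is polynomial and $\delta,\xi\in[1/\mathrm{poly},1/2]$.

Any event $\{z_t=z,\ o_t=o\}$ of positive probability contains a trajectory whose probability is a product of $O(H)$ factors, each at least $2^{-\mathrm{poly}}$. So one value $p=2^{-\mathrm{poly}}$ serves for all the anchors.

By decodability, $b(h_t)$ is a point mass. If its state can be visited with probability at least $\alpha$, then $D_p(h_t)\le\eta$. Under any policy, the remaining states have total probability at most $L\alpha$. Thus $\mathbb E_\psi D_p(h_t)\le\eta+L\alpha\le\varepsilon$. ∎

## C Proofs of the Corollaries

The first two proofs use a *matching memory*. It stores $N$ sequences and picks an index $i$ uniformly at the start. It stays in state $i$ while the past agrees with sequence $i$, and otherwise moves to an extra absorbing state.

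*Proof of Corollary 6.1.* The hidden state is $(t,q_t,o_t)$, where $q_t$ is the automaton state after reading $o_1,\dots,o_{t-1}$. Let $\alpha=\varepsilon/(8H)$, and draw $N$ uniform observation sequences.

There are at most $u^{u|O|H+1}$ automata. For each one, a pair $(t,q)$ of probability at least $\alpha/u$ is missed by all the sequences with probability at most $e^{-N\alpha/u}$. If $N>(u/\alpha)\ln(Hu^{u|O|H+2})$, a union bound gives a choice of sequences that misses no such pair for any automaton.

Use the matching memory on observations. Each triple $(t,i,o)$ has probability at least $|O|^{-H}/N$ and determines the hidden state. The missed pairs have total probability at most $\alpha$ at each step. We thus have a $(|O|^{-H}/N,\alpha)$-witness for all the tasks. Apply Theorem 5.1 with $L=Hu|O|$, $\xi=\varepsilon/(4H)$, $\delta=\varepsilon/(4H^2)$ and accuracy $\varepsilon/4$.

For the lower bound, let the fixed memory have $N'$ states. Let $\varphi_x(o_1,\dots,o_{H-1})$ be the probability that the agent sees $x$ at step $H$. There are at most $2N'$ values of $x$. For the parity of a subset $I$, the best achievable accuracy is $\frac12+\frac12\sum_x|\hat\varphi_x(I)|$, where hats denote Fourier coefficients. If this is at least $3/4$ for every $I$, then Cauchy–Schwarz and Parseval give

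$$\frac{2^{H-1}}4\le\sum_I\Big(\sum_x|\hat\varphi_x(I)|\Big)^2\le2N'\sum_x\mathbb E\,\varphi_x^2\le2N'.$$

So $N'\ge2^{H-4}$. ∎

*Proof of Corollary 6.2.* Use the matching memory on the observation–action pairs of the sampled episodes. Call a history *rare* if its probability under random play is below $Np$. There are at most $(|O||A|)^H$ histories at step $t$, and $\psi$ makes each at most $|A|^H$ times more likely than random play does. So rare histories have total probability at most $\eta$ under $\psi$.

Each sampled history that is not rare gives a $p$-anchor with exactly its belief. Consider one of the $C$ sets, and let $\gamma$ be the probability under $\psi$ of its non-rare histories. If one of them is sampled, they all have $D_p\le\eta$. The alternative has probability $(1-\gamma)^N$, and contributes at most $\gamma(1-\gamma)^N\le1/N$ in expectation. Summing over the sets proves the claim. ∎

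*Proof of Corollary 6.3.* Apply Theorem 5.2 with $\alpha=1$ and $\eta=1/3$, where $s^*$ is the state at step $H$ in which the whole code has been matched. For each code, some state $z$ of the passive memory satisfies

$$\Pr\big((a_1,\dots,a_{H-1})=\text{code}\ \big|\ z_H=z\big)\ge2/3.$$

There is only one observation, so the joint law of $z_H$ and the actions is the same for every lock. Each $z$ can therefore serve at most one code. There are $2^{H-1}$ codes and $|M|T$ states. ∎
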